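# The Cost of Load Frequency Control under Weak Persistent Wind Turbulence: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When wind turbulence does not die out, frequency regulation and economic dispatch are in conflict. We determine this trade-off for a lossless nonlinear network of conventional and wind areas with known constant load. Each turbine is described by its rotor energy balance and is scheduled at a nondegenerate maximum power point. The turbulence is Gauss–Markov with small intensity $\varepsilon$, and its effect saturates at a fixed small level. For $e^{-o(1/\varepsilon^2)}\le\delta\ll\varepsilon$, the least excess cost of keeping the root mean square of the area frequency deviations below $\delta$ is of order
$$\big(\varepsilon^2\log(1+\varepsilon^2/\delta)\big)^{2/3}.$$
We find the exact constants for $\delta\gg\varepsilon^2$ and for $\delta\ll\varepsilon^2$. The lower bounds hold for every controller that keeps the state in a given operating region, and explicit distributed controllers attain them asymptotically. A perfect wind forecast divides the cost by $2^{8/3}$ in the first regime and by $2^{2/3}$ in the second.

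## I. INTRODUCTION

A power network must hold its frequency near the nominal value, and should do so at the lowest generation cost. The first task is Load Frequency Control (LFC), the second is economic dispatch, and together they form Optimal LFC (OLFC). For constant injections, distributed controllers accomplish both in nonlinear networks [1], [2], with robustness bounds given in [3]. For injections produced by a deterministic exosystem, exact OLFC is known in special cases [1] and approximate OLFC is obtained in [4].

Silani, Cucuzzella, Scherpen and Yazdanpanah [5] brought stochastic wind into this problem. They couple the network to turbines with a Doubly Fed Induction Generator (DFIG), so that the wind reaches the grid only through a controlled rotor. Their wind fluctuation, however, is a geometric Brownian motion that tends to zero almost surely.

### A. Motivation and Contributions

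Real turbulence persists. A turbine that passes it on disturbs the frequency. A turbine that absorbs it leaves its best rotor speed, loses energy and may stall. The question behind [5] is therefore quantitative: *what does a given frequency quality cost under the best possible control?*

Parts of this question have been studied. Stochastic generation control with exogenous wind power is optimized numerically in [6]. Stability limits for smoothing with the rotor are derived in [7], [8] for a given filter structure. Trade-offs between energy capture and gearbox load or regulation effort are computed numerically in [9], [10]. Closest in spirit is [11], which obtains performance limits, up to logarithmic factors, for storage on lattices with static linear power flows and no frequency dynamics. To our knowledge, matching bounds over all controllers were not known for the trade-off between frequency and cost.

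Under Assumptions 1–4 below, and in the limit of weak turbulence, we contribute the following.

(i) We prove lower bounds on the cost of every admissible controller, however nonlinear or centralized, with or without knowledge of the future wind.

(ii) For $\varepsilon^2\ll\delta\ll\varepsilon$, we attain the constant by smoothing. The areas exchange only wind measurements, with any fixed delay.

(iii) For $e^{-o(1/\varepsilon^2)}\le\delta\ll\varepsilon^2$, we attain the constant without communication, by a fixed reserve and a rarely active stall protection. This constant does not depend on the lines or on correlations between wind areas.

(iv) We deduce the order of the cost across both regimes and the transition between them (Theorem 1).

Some ingredients are classical. The linear filters in (ii) solve least-energy approximation problems of the kind treated in [12], and the matching test functions are extremals of Kolmogorov-type inequalities [13], [14]. In (iii), the rotor equation is close to the Riccati equation of a Schrödinger operator with white-noise potential. Our stall exponent is its Lifshitz exponent [15], and our test function is the associated ground-state profile [16]. The proofs below do not rely on these results.

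### B. Notation

The vector of ones is $\mathbf 1$, and $[x]$ is the diagonal matrix with diagonal $x$. A subscript $w$ selects the entries, or rows, of the wind areas. For a process $X$, let
$$\langle X\rangle:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E X(s)\,ds,\qquad \|X\|_m:=\langle|X|^m\rangle^{1/m},\qquad\|X\|:=\|X\|_2 .$$
The average $\langle\cdot\rangle$ is subadditive and is unchanged by adding the derivative of a bounded process. The seminorms satisfy Hölder's inequality. Positive constants $c,C$ never depend on $\varepsilon$, $\delta$ or the policy under analysis, but may depend on fixed test functions and design parameters. We write $X=O_*(\gamma)$ if $\|X\|_m\le C_m\gamma$ for all finite $m$. By Young's inequality, if $k>0$ and $X(0)$ has finite moments,
$$X\ge0,\quad \dot X\le-kX+Y\quad\Longrightarrow\quad\|X\|_m\le\|Y\|_m/k.\tag{1}$$

## II. PROBLEM FORMULATION

This section describes the network, the generators and the wind, and then defines the optimal trade-off.

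### A. Power Network Model

We use the network model of [1], [5]. A connected graph with incidence matrix $\mathcal A$ joins $n$ areas, divided into nonempty sets $\mathcal V_c$ of conventional areas and $\mathcal V_w$ of wind areas. The angles $\varphi$, frequency deviations $\omega$ and voltages $V$ satisfy
$$\begin{aligned}\dot\varphi&=\omega,\qquad\theta=\mathcal A^\top\varphi,\\ \tau_p\dot\omega&=-\psi\omega+P-P_l-\mathcal A\Upsilon(V)\sin\theta,\\ \tau_v\dot V&=-\chi_dE(\theta)V+\bar E_f .\end{aligned}\tag{2}$$
Here $P=\operatorname{col}(P_c,P_w)$ is the generation, $P_l$ is a known constant load and $\bar E_f$ is constant. The matrices $\tau_p,\tau_v,\psi,\chi_d$ are positive and diagonal. For a line $k\sim\{i,j\}$ with susceptance $B_{ij}>0$, the diagonal matrix $\Upsilon$ has entry $V_iV_jB_{ij}$, and $E_{ij}=E_{ji}=-B_{ij}\cos\theta_k$. The other off-diagonal entries of $E$ vanish, and $E_{ii}=\chi_{di}^{-1}-B_{ii}$ with $-B_{ii}\ge\sum_{j\ne i}B_{ij}$. Thus $E(\theta)$ is uniformly positive definite.

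Define the settled voltages, the corresponding exports and their Jacobian by
$$V^*(\varphi):=(\chi_dE(\theta))^{-1}\bar E_f,\qquad F(\varphi):=\mathcal A\Upsilon(V^*(\varphi))\sin\theta,\qquad L(\varphi):=\partial F(\varphi).$$
These maps are smooth and periodic. The potential $U:=\frac12V^\top E(\theta)V-V^\top\chi_d^{-1}\bar E_f$ satisfies $\nabla_\varphi U=\mathcal A\Upsilon(V)\sin\theta$ and $\tau_v\dot V=-\chi_d\nabla_VU$. The matrix $L(\varphi)$ is the Schur complement of the block $E(\theta)$ in $\nabla^2U(\varphi,V^*(\varphi))$.

### B. Turbine-Governor Model

Each area $i\in\mathcal V_c$ has an input $P^{\rm ref}_{ci}$ and constants $\tau_{ci},\xi_i>0$, with
$$\tau_{ci}\dot P_{ci}=-P_{ci}-\xi_i^{-1}\omega_i+P^{\rm ref}_{ci}.\tag{3}$$

### C. Wind Turbine Model

The converter of a DFIG sets the electrical power much faster than the rotor changes speed. We therefore neglect the current dynamics retained in [5], as well as electrical losses, and take $P_w$ as an input.

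Let $\bar P_{wi}$ be the maximum power of turbine $i$ at the predicted wind speed. Let $x_i$ be its rotor kinetic energy, measured from the value at that maximum. Then
$$\dot x_i=G_i(x_i,\tilde v_i)-(P_{wi}-\bar P_{wi})-P_{si}.\tag{4}$$
Here $\tilde v_i$ is the wind fluctuation, $\bar P_{wi}+G_i$ is the aerodynamic power, and $P_{si}\ge0$ is power spilled on purpose, for example by pitching.

The wind is a stationary Gauss–Markov process,
$$dw=-\mu w\,dt+\sigma\,d\beta,\qquad\tilde v=\varepsilon\Pi w,\tag{5}$$
where $\beta$ is a two-sided standard Brownian vector, $-\mu$ is a Hurwitz matrix, and $\sigma,\Pi$ are constant matrices. This allows rational spectra and correlations between areas. Put
$$b_i:=\partial_vG_i(0,0),\qquad g:=[b]\tilde v,\qquad W:=[b]\Pi\mu^{-1}\sigma\beta,$$
and let $\Sigma$ be the covariance of $W$ per unit time. The Fourier transform of the covariance of $g/\varepsilon$ is bounded, continuous and equal to $\Sigma$ at zero. By Plancherel's theorem, every matrix kernel $k\in L^1\cap L^2$ satisfies
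$$\mathbb E\Big|\int k(s/T)\,g(t-s)\,ds\Big|^2=\varepsilon^2T\Big(\int\operatorname{tr}(k\Sigma k^\top)\,ds+o(1)\Big),\qquad T\to\infty,\tag{6}$$
and the left side is at most $C\varepsilon^2T$ for all $T>0$.

**Assumption 1 (Maximum power point).** For each $i\in\mathcal V_w$, the allowed range $\mathcal X_i$ of $x_i$ is a compact interval with $0$ in its interior. The function $G_i$ is $C^3$ with bounded derivatives on $\mathcal X_i\times\mathbb R$. Moreover $G_i(0,0)=0$, $G_i(x,0)<0$ for $x\ne0$, $a_i:=-\frac12\partial_x^2G_i(0,0)>0$ and $\Sigma_{ii}>0$.

Consequently, there are constants $0<c_0\le a_i\le c_1$ such that
$$-c_1x^2\le G_i(x,0)\le-c_0x^2,\qquad|G_i(x,v)-G_i(x,0)-b_iv|\le C(|xv|+v^2).\tag{7}$$
For each $\gamma\in(0,1)$, it follows that
$$G_i(x,v)\le(1-\gamma)G_i(x,0)+b_iv+C_\gamma v^2.\tag{8}$$

### D. Control Objectives

Let $J(P)=\frac12P^\top QP+Z^\top P$, with $Q$ positive and diagonal. Let $P^{\rm opt}$ minimize $J$ subject to $\mathbf 1^\top(P-P_l)=0$ and $P_w\le\bar P_w$.

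**Assumption 2 (Wind power is valuable).** The wind limits are strictly active. That is, $P^{\rm opt}_w=\bar P_w$ and $QP^{\rm opt}+Z=\lambda\mathbf 1-\operatorname{col}(\mathbf 0,\nu)$, with $\lambda\in\mathbb R$ and all $\nu_i>0$.

**Assumption 3 (Steady state and operating region).** There is $\bar\varphi$ with $F(\bar\varphi)=P^{\rm opt}-P_l$, and $L:=L(\bar\varphi)$ is positive semidefinite with kernel spanned by $\mathbf 1$. Put $\bar\theta=\mathcal A^\top\bar\varphi$ and $\bar V=V^*(\bar\varphi)$. The operating region $\mathcal K$ is a compact neighborhood of $(\bar\theta,\mathbf 0,\bar V)$ in $\operatorname{im}\mathcal A^\top\times\mathbb R^{2n}$, on which $F(\varphi)=F(\bar\varphi)$ only if $\theta=\bar\theta$.

The condition on $L$ is the usual positivity of the Hessian of the energy function [1], [5]. Under it, every sufficiently small compact neighborhood is a valid $\mathcal K$.

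**Definition 1 (Admissible policies).** The system starts from the optimal steady state with $x=\mathbf 0$. An admissible policy is a bounded measurable process $(P_c^{\rm ref},P_w,P_s)$, with $P_s\ge0$, that almost surely keeps $(\theta,\omega,V)\in\mathcal K$ and $x_i\in\mathcal X_i$ for all $t\ge0$.

- Class $j=1$ consists of the *causal* policies. These are progressively measurable for a filtration $\mathcal F_t$ that contains the past increments of $\beta$ and is independent of the future ones.
- Class $j=2$ consists of all admissible policies, including those that use the entire future wind.

With $p:=P-P^{\rm opt}$, the excess cost of a policy is
$$\mathcal R:=\big\langle J(P)-J(P^{\rm opt})-\lambda\mathbf 1^\top(P-P_l)\big\rangle=\big\langle\tfrac12p^\top Qp-\nu^\top p_w\big\rangle.\tag{9}$$
The term in $\lambda$ charges any energy imbalance at the marginal price, so nothing is gained by running below the nominal frequency.

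**Objective 1 (OLFC with tolerance $\delta$).** Find, and attain asymptotically,
$$\mathcal R_j(\varepsilon,\delta):=\inf\{\mathcal R:\ \text{policies of class }j\text{ with }\|\omega\|\le\delta\}.$$

We consider arbitrary sequences of positive pairs $(\varepsilon,\delta)$ such that
$$\varepsilon\to0,\qquad\delta/\varepsilon\to0,\qquad\varepsilon^2\log(1/\delta)\to0.\tag{10}$$
In the *smoothing regime*, $\delta/\varepsilon^2\to\infty$, and we put
$$T:=(\varepsilon/\delta)^{2/3},\quad\ell:=\varepsilon\sqrt T,\quad\text{so that}\quad T\to\infty,\quad\ell T\to0,\quad\delta=\ell/T^2.\tag{11}$$
In the *reserve regime*, $\delta/\varepsilon^2\to0$, and we put
$$\Lambda:=\log(\varepsilon^2/\delta),\quad\ell:=(\varepsilon^2\Lambda)^{1/3},\quad\text{so that}\quad\Lambda\to\infty,\quad\delta=\ell^3e^{-\Lambda}/\Lambda.\tag{12}$$
In both regimes $\ell\to0$ and $\varepsilon=o(\ell)$.

The matrix $L_w$ has full row rank, because no nonzero multiple of $\mathbf 1$ vanishes on $\mathcal V_c$. We can therefore define the positive definite matrices $M:=[\nu][a]$ and $\Omega:=(M^{1/2}L_wL_w^\top M^{1/2})^{1/4}$, and the positive constants
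$$\Gamma_j:=\frac1{j^2}\operatorname{tr}\big(\Omega^{-1}M^{1/2}\Sigma M^{1/2}\big),\qquad D_{ij}:=\Big(\frac{3\sqrt{a_i}\,\Sigma_{ii}}{4j}\Big)^{2/3}.\tag{13}$$

## III. LIMITS OF LOAD FREQUENCY CONTROL

This section bounds the cost of every admissible policy from below. Both bounds come from testing a single energy balance.

### A. Energy Balance of the Wind Areas

The first lemma shows that small frequency deviations force the exports of the wind areas to vary slowly.

**Lemma 1 (Energy balance).** Let Assumptions 1–3 hold, and consider an admissible policy with $\|\omega\|\le\delta$. Put $f:=F(\varphi)-F(\bar\varphi)$, $q:=f_w$ and $y:=x+(\tau_p\omega)_w$. Then there is a process $r$ with $\|r\|\le C\delta$ such that $p=\tau_p\dot\omega+f+r$ and
$$\dot y=G(x,\tilde v)-P_s-q-r_w,\qquad\dot q=L_w(\varphi)\,\omega.\tag{14}$$
Moreover $\|L(\varphi)-L\|\le C(\|p\|+\delta)$, and
$$\mathcal R=\big\langle\tfrac12p^\top Qp+\nu^\top\big(P_s-G(x,\tilde v)+g\big)\big\rangle.\tag{15}$$

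*Proof.* The difference $\tilde V:=V-V^*(\varphi)$ satisfies
$$\chi_d^{-1}\tau_v\dot{\tilde V}=-E(\theta)\tilde V-\chi_d^{-1}\tau_v\,\partial V^*(\varphi)\,\omega .$$
Multiplying by $\tilde V^\top$ and averaging gives $\|\tilde V\|\le C\delta$. Hence $r:=\psi\omega+\mathcal A\Upsilon(V)\sin\theta-F(\varphi)$ satisfies $\|r\|\le C\delta$. The formula for $p$ and (14) now follow from (2) and (4). Next,
$$|f|^2=f^\top(p-r)-\tfrac{d}{dt}(f^\top\tau_p\omega)+\omega^\top\tau_pL(\varphi)\omega,$$
so $\|f\|\le C(\|p\|+\delta)$. On $\mathcal K$ we have $|\theta-\bar\theta|\le C|f|$, by nondegeneracy near $\bar\theta$ and by compactness elsewhere. This gives the bound on $L(\varphi)-L$. Finally, (15) follows from (4) and (9), since $x$ is bounded and $\mathbb Eg=0$. ∎

### B. Lower Bound in the Smoothing Regime

**Proposition 1 (Cost of smoothing).** Let Assumptions 1–3 hold. In the smoothing regime, $\liminf\mathcal R_j/\ell^2\ge\frac34\Gamma_j^{4/3}$ for $j=1,2$.

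*Proof.* By (8) and (15), $\mathcal R\ge-C\varepsilon^2$. It therefore suffices to consider a subsequence of policies with $\|\omega\|\le\delta$ and $\mathcal R/\ell^2\to R_*\in[0,\infty)$.

*Step 1: a priori bounds.* By (7), (8) and (15), $\|x\|^2+\|p\|^2+\|P_s\|_1=O(\ell^2)$. Let $x^\circ:=x\,1_{\{|x|\le\sqrt\ell\}}$. Taking $\gamma$ arbitrarily small in (8) gives
$$\limsup\ \ell^{-2}\langle x^{\circ\top}Mx^\circ\rangle\le R_* .$$
Write (14) as $\dot y=g-q+\tilde r$. By Lemma 1 and (11),
$$\|y-x^\circ\|_1=O(\ell^{3/2}+\delta)=o(\ell),\quad\|\tilde r\|_1=O(\ell^2+\delta)=o(\ell/T),\quad\|L(\varphi)-L\|=o(1).\tag{16}$$

*Step 2: a random multiplier.* Fix a square matrix kernel $k_0\in H^2(\mathbb R)$ and a smooth compactly supported probability density $\rho$. Put $k:=\rho*k_0$, $\rho_T:=T^{-1}\rho(\cdot/T)$ and
$$\Xi_0(t):=T^{-1/2}\!\int k_0\Big(\frac{t-s}T\Big)dW(s),\qquad\Xi:=\rho_T*\Xi_0,\qquad\Xi_N:=\rho_T*\big(\Xi_01_{\{|\Xi_0|\le N\}}\big).$$
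These processes are jointly stationary with $g$. The process $\Xi$ has the same form as $\Xi_0$, with kernel $k$. For $m\le2$ we have $|\Xi_N^{(m)}|\le CNT^{-m}$. By (14),
$$\tfrac d{dt}\big(\dot\Xi_N^\top y+\Xi_N^\top q\big)=\ddot\Xi_N^\top y+\dot\Xi_N^\top(g+\tilde r)+\Xi_N^\top L_w(\varphi)\omega .$$
Averaging and using (16), we obtain for fixed $N$
$$\mathbb E\,\dot\Xi_N^\top g\le\langle-\ddot\Xi_N^\top x^\circ\rangle+\langle-\Xi_N^\top L_w\omega\rangle+o(\delta).\tag{17}$$

The law of $\Xi_0(t)$ does not depend on $T$. Hence $\gamma_N:=\|\Xi_01_{\{|\Xi_0|>N\}}\|$ does not depend on $T$ either, and $\gamma_N\to0$. We have $\|\Xi_N^{(m)}-\Xi^{(m)}\|\le C\gamma_NT^{-m}$. By stationarity and (6),
$$\big|\mathbb E(\dot\Xi_N-\dot\Xi)^\top g\big|\le\gamma_N\Big(\mathbb E\Big|\int\rho_T'(s)g(s)\,ds\Big|^2\Big)^{1/2}\le C\gamma_N\delta .$$
So $\Xi_N$ can be replaced by $\Xi$ in (17), with an error of at most $C\gamma_N\delta$. The Itô isometry gives
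$$\mathbb E\,\dot\Xi^\top g=\delta\int_0^\infty\operatorname{tr}\Big(k'(s/T)\,[b]\Pi\mu^{-1}\sigma\,\big([b]\Pi e^{-\mu s}\sigma\big)^\top\Big)ds=\delta\big(\operatorname{tr}(k'(0)\Sigma)+o(1)\big).$$

Put $I_1:=(0,\infty)$ and $I_2:=\mathbb R$. For a causal policy, $x^\circ(t)$ and $\omega(t)$ are independent of the future increments of $W$. Thus only the restriction of $k$ to $I_j$ contributes to the right side of (17). Apply the Cauchy–Schwarz inequality, pass to the limit along the sequence, and then let $N\to\infty$. The result is
$$\operatorname{tr}(k'(0)\Sigma)\le\Big(R_*\!\int_{I_j}\!\operatorname{tr}(M^{-1}k''\Sigma k''^\top)\Big)^{1/2}+\Big(\int_{I_j}\!\operatorname{tr}(L_wL_w^\top k\Sigma k^\top)\Big)^{1/2}.\tag{18}$$
As $\rho$ concentrates at zero, $k\to k_0$ in $H^2$. So (18) holds for all $k\in H^2(\mathbb R)$.

*Step 3: choice of the kernel.* Let $\kappa_1$ be any $H^2$ extension of $e^{-s}(\sin s-\cos s)$ from $s\ge0$, and let $\kappa_2(s):=e^{-|s|}\sin s$. Direct integration gives
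$$\kappa_j'(0)=\frac2j,\qquad\int_{I_j}\kappa_j^2=\frac14,\qquad\int_{I_j}(\kappa_j'')^2=3 .$$
For $\alpha>0$, take $k(s)=\alpha^{-1}M^{1/2}\Omega^{-2}\kappa_j(\alpha\Omega s)M^{1/2}$. The left side of (18) is then $2\Gamma_1/j$, and the two integrals are $3\alpha\Gamma_1$ and $\Gamma_1/(4\alpha^3)$. Hence
$$2\sqrt{\Gamma_j}\le\sqrt{3\alpha R_*}+\tfrac12\alpha^{-3/2}.$$
The choice $\alpha=\Gamma_j^{-1/3}$ yields $R_*\ge\frac34\Gamma_j^{4/3}$. ∎

### C. Lower Bound in the Reserve Regime

For smaller $\delta$, the exports are almost frozen. Each turbine must then hold enough power in reserve to survive a rare lull.

**Proposition 2 (Necessary reserve).** Let Assumptions 1–3 hold. In the reserve regime, $\liminf\mathcal R_j/\ell^2\ge\sum_{i\in\mathcal V_w}\nu_iD_{ij}$ for $j=1,2$.

*Proof.* Consider a policy with $\|\omega\|\le\delta$. Fix $i\in\mathcal V_w$, and omit this index from $x,y,q,g,G,a,\tilde v$.

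*Step 1: a pathwise inequality.* Fix $\gamma\in(0,1)$, $S>0$ and $\zeta\in C_c^\infty(0,S)$ with $\int\zeta^2=1$. Let $\rho(s):=\ell\,\zeta(\ell s)^2$, which is a probability density. The substitution $x=\ell X$ gives
$$\begin{aligned}\int\max_{x\in\mathcal X_i}\big\{\rho'x+(1-\gamma)\rho\,G(x,0)\big\}\,ds&=\ell^2\!\int\max_{X\in\mathcal X_i/\ell}\Big\{2\zeta\zeta'X+(1-\gamma)\zeta^2\frac{G(\ell X,0)}{\ell^2}\Big\}\,ds\\&\le\ell^2(\mathcal I+o(1)),\qquad\mathcal I:=\frac{\int\zeta'^2}{(1-\gamma)a}.\end{aligned}$$
The inequality holds by dominated convergence. Indeed, (7) bounds the second integrand by $\zeta'^2/((1-\gamma)c_0)$. At each point where $\zeta\ne0$, the maximizers stay bounded and $G(\ell X,0)/\ell^2\to-aX^2$ locally uniformly.

For a horizon $t_h\ge S/\ell$, define
$$\bar g(t):=\int\rho(s)g(t+s)\,ds,\quad A(t):=\int\rho(s)\tilde v(t+s)^2ds,\quad\operatorname{err}(t):=C\!\int_t^{t+t_h}\!(|\omega|+|r|)\,ds .$$
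Multiply the first equation of (14) at time $t'+s$ by $\rho(s)$, integrate by parts, and use (8) and $P_s\ge0$. Since $|\dot q|\le C|\omega|$, we obtain for all $t'\in[t,t+t_h-S/\ell]$
$$-q(t)\ge-\ell^2(\mathcal I+o(1))-\bar g(t')-CA(t')-\operatorname{err}(t).\tag{19}$$
The $o(1)$ is deterministic, and $\|\operatorname{err}\|\le Ct_h\delta$.

By (5), we can write $\bar g(t)=\bar g^0(t)-\varsigma N(t)$. Here $\bar g^0(t)$ is linear in $w(t)$, with mean zero and standard deviation $O(\varepsilon\ell)$. The variable $N(t)$ is standard normal and depends only on the increments of $\beta$ in $[t,t+S/\ell]$. By (6) and (12),
$$\varsigma\sqrt\Lambda=\ell^2\Big(\big(\Sigma_{ii}\textstyle\int\zeta^4\big)^{1/2}+o(1)\Big).$$

*Step 2: causal policies.* Take $t_h=S/\ell$ and $t'=t$. Take the conditional expectation of (19) given the event $\{N(t)>2\sqrt\Lambda\}$, whose probability is at least $c\,e^{-2\Lambda}/\sqrt\Lambda$. The event is independent of $\mathcal F_t$, so it does not change the means of $q(t)$ and $\bar g^0(t)$.

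Gaussian regression of $\tilde v$ on $N(t)$ bounds the conditional mean of $A(t)$ by $C\varepsilon^2\Lambda=C\ell^3$. By the Cauchy–Schwarz inequality, the conditional mean of $\operatorname{err}(t)$ has long-run average at most
$$C(\delta/\ell)\,e^\Lambda\Lambda^{1/4}=C\ell^2\Lambda^{-3/4}.$$
The lower long-run average of $-\mathbb Eq$ is therefore at least $2\varsigma\sqrt\Lambda-\ell^2\mathcal I-o(\ell^2)$.

*Step 3: arbitrary policies.* Take $t_h=\lceil e^\Lambda\rceil S/\ell$, so that $\|\operatorname{err}\|\le C\ell^2/\Lambda$. Divide $[t,t+t_h]$ into $\lceil e^\Lambda\rceil$ consecutive windows of length $S/\ell$. In (19), choose the window start $t'$ with the largest $N(t')$. These variables are independent, so the expected maximum is $(1+o(1))\sqrt{2\Lambda}$.

The expected maximum of $|\bar g^0(t')|$ is $O(\varepsilon\ell\sqrt\Lambda)=O(\ell^{5/2})$. Jensen's inequality gives $\mathbb E\exp(cA/\varepsilon^2)\le2$, so the expected maximum of $A(t')$ is $O(\varepsilon^2\Lambda)=O(\ell^3)$. The lower long-run average of $-\mathbb Eq$ is thus at least $\varsigma\sqrt{2\Lambda}-\ell^2\mathcal I-o(\ell^2)$.

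*Step 4: optimization.* Letting $\gamma\to0$, both steps give the asymptotic lower bound
$$2\Big(\frac{\Sigma_{ii}}j\int\zeta^4\Big)^{1/2}-\frac1a\int\zeta'^2$$
for the lower average of $-\mathbb Eq/\ell^2$. By translation and density, any $\zeta\in H^1(\mathbb R)$ with $\int\zeta^2=1$ is allowed. For $\zeta(s)=\sqrt{k/2}\,\operatorname{sech}(ks)$, we have $\int\zeta^4=k/3$ and $\int\zeta'^2=k^2/3$. With $k^3=3a^2\Sigma_{ii}/(4j)$, the bound equals $k^2/a=D_{ij}$. Finally, (9) and Lemma 1 give $\mathcal R\ge\langle-\sum_i\nu_iq_i\rangle-C\delta$, and we sum the lower averages. ∎

## IV. OPTIMAL LOAD FREQUENCY CONTROL

We now construct controllers that match both bounds. None of them spills power.

### A. Control of the Power Network

Let $K$ be diagonal, with $K_i=(\tau_{ci}\xi_i)^{-1}$ on $\mathcal V_c$ and $K_i=0$ on $\mathcal V_w$. Assumption 3 gives $L+K>0$. With a new input $u\in\mathbb R^n$, set $P_s=\mathbf 0$ and
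$$P^{\rm ref}_{ci}=P^{\rm opt}_{ci}-K_i\int_0^t\omega_i\,ds+u_i\quad(i\in\mathcal V_c),\qquad P_{wi}=\bar P_{wi}+u_i\quad(i\in\mathcal V_w).\tag{20}$$

**Lemma 2 (Response of the network).** Let Assumptions 2 and 3 hold. There is $\eta_1>0$ with the following property. If $u$ is locally absolutely continuous and $|u|\le\eta_1$, then the inputs (20) are bounded, $(\theta,\omega,V)$ stays in $\mathcal K$, and
$$\|p\|\le C\|u\|,\qquad\|\omega\|\le C\|\dot u\|.\tag{21}$$
Moreover, for every stationary Gaussian process $u^0$ with $C^2$ paths,
$$\|\omega-(L+K)^{-1}\dot u^0\|\le C\big(\|\dot u-\dot u^0\|+\|\ddot u^0\|+\|u\|_4\|\dot u\|_4\big).\tag{22}$$

*Proof.* For $i\in\mathcal V_c$, the variable $\pi_i:=p_i+K_i(\varphi_i-\bar\varphi_i)$ obeys $\tau_{ci}\dot\pi_i=-\pi_i+u_i$. Thus $z:=\operatorname{col}(\varphi-\bar\varphi,\omega,V-\bar V,\pi)$ solves $\dot z=\Phi(z)+B_uu$, where $\Phi$ is smooth, $\Phi(\mathbf 0)=\mathbf 0$ and $B_u$ is constant.

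We first show that $A_0:=\partial\Phi(\mathbf 0)$ is Hurwitz. It is block triangular, and its $\pi$ block is stable. For the other block, use the energy consisting of $\frac12\omega^\top\tau_p\omega$ and the quadratic form with Hessian $\nabla^2U(\bar\varphi,\bar V)+\operatorname{blockdiag}(K,\mathbf 0)$. This energy is positive definite, since $E>0$ and $L+K>0$. Along the linearization it decreases unless $\omega=\mathbf 0$ and $\dot V=\mathbf 0$. On an invariant subset of that set its gradient vanishes, so LaSalle's principle proves the claim.

Let $A_0^\top S_0+S_0A_0=-I$, and let $|\cdot|_0$ be the norm defined by $S_0$. In a small ball, $\partial\Phi^\top S_0+S_0\,\partial\Phi\le-I/2$. Since $\ddot z=\partial\Phi(z)\dot z+B_u\dot u$, in that ball
$$\tfrac d{dt}|z|_0\le-c|z|_0+C|u|,\qquad\tfrac d{dt}|\dot z|_0\le-c|\dot z|_0+C|\dot u|.$$
For small $\eta_1$, the state never leaves the ball. By (1), $\|z\|_m\le C\|u\|_m$ and $\|\dot z\|_m\le C\|\dot u\|_m$. As $\omega$ is the first block of $\dot z$, (21) follows.

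Finally, $\hat z:=\dot z+A_0^{-1}B_u\dot u^0$ satisfies
$$\dot{\hat z}=A_0\hat z+(\partial\Phi(z)-A_0)\dot z+B_u(\dot u-\dot u^0)+A_0^{-1}B_u\ddot u^0 .$$
The first block of the static gain $-A_0^{-1}B_u$ is $(L+K)^{-1}$. Hence (1) and Hölder's inequality give (22). ∎

A prolonged calm could force any controller out of the operating region. We exclude such contingencies as follows.

**Assumption 4 (Bounded gusts).** For some $\eta\in(0,\eta_0]$, we have $|G_i(x,v)-G_i(x,0)|\le\eta$ for all $i,x,v$.

The constant $\eta_0$ is fixed in the next proof. It depends only on (2), (3), the steady state, $\mathcal K$, the $\mathcal X_i$ and $c_0,c_1$. The assumption holds if the wind enters through a smooth saturation at a small fixed level. That level is of order $1/\varepsilon$ standard deviations, and it does not affect (13).

Write $\operatorname{sat}(s):=\eta\tanh(s/\eta)$. Then $|1-\operatorname{sat}'(s)|\le Cs^2$ and $|s-\operatorname{sat}(s)|\le C|s|^3$.

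**Lemma 3 (Admissibility).** Let Assumptions 1–4 hold. Let $h_i$ be locally Lipschitz and satisfy, for $|s|\le1$,
$$|h_i(s)|\le8c_1s^2+\eta,\qquad h_i(s)\ge-\eta\ \text{ if }s\ge0,\qquad h_i(s)\le\eta-8c_1s^2\ \text{ if }s\le0 .$$
Then, for any processes $u^0,x^0$ with $C^1$ paths, the policy (20) with
$$u_i=\operatorname{sat}(u^0_i)\quad(i\in\mathcal V_c),\qquad u_i=\operatorname{sat}(u_i^0)+h_i\big(x_i-\operatorname{sat}(x^0_i)\big)\quad(i\in\mathcal V_w)\tag{23}$$
is admissible, with $|u_i|\le C_0\eta$ and $|u|\le\eta_1$, where $C_0:=2+72c_1/c_0$. This remains true if the resulting signals $u_i$, $i\in\mathcal V_w$, are replaced by pointwise smaller, locally Lipschitz signals that are bounded in modulus by $C_0\eta$.

*Proof.* Put $x_*:=2\sqrt{\eta/c_0}$ and $x^*:=\sqrt{(C_0+2)\eta/c_0}$. Choose $\eta_0$ so that $\eta\le\eta_0$ implies
$$2\eta\le x_*,\qquad x^*\le1,\qquad[-x^*,x^*]\subset\mathcal X_i,\qquad\sqrt n\,C_0\eta\le\eta_1 .$$
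At $x_i=x_*$, we have $\dot x_i\le-c_0x_*^2+3\eta<0$. At $x_i=-x_*$, the argument of $h_i$ is at most $-x_*/2$, so $\dot x_i\ge c_1x_*^2-3\eta>0$. Hence $|x_i|\le x_*$. The argument of $h_i$ is then bounded by $3x_*/2\le x^*$, which gives $|u_i|\le C_0\eta$.

With a smaller signal, scalar comparison gives $x_i\ge-x_*$, while $\dot x_i\le-\eta$ at $x_i=x^*$. In both cases Lemma 2 applies. ∎

### B. Distributed Controller for the Smoothing Regime

Fix a communication delay $t_0\ge0$ and a number $0<\alpha<\Gamma_j^{-1/3}$. Put $\Omega_T:=\alpha\Omega/T$ and $L_w^+:=L_w^\top(L_wL_w^\top)^{-1}$. Define the kernels
$$\varrho_1(s):=2e^{-s}\sin s\;1_{\{s>0\}},\qquad\varrho_2(s):=\tfrac12e^{-|s|}(\cos s+\sin|s|),\qquad\vartheta_j(s):=1_{\{s>0\}}-\int_{-\infty}^s\varrho_j .$$
They decay exponentially, and $\int\vartheta_j^2=3/(4j^2)$ and $\int(\varrho_j')^2=1/j^2$. The controller is (20), (23) with
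$$\begin{aligned}q^0(t)&:=\int M^{-1/2}\Omega_T\varrho_j(\Omega_Ts)M^{1/2}g(t-t_0-s)\,ds,\\x^0(t)&:=\int_{t-t_0}^tg(s)\,ds+\int M^{-1/2}\vartheta_j(\Omega_Ts)M^{1/2}g(t-t_0-s)\,ds,\\u^0&:=(L+K)L_w^+q^0,\qquad h_i(s):=s/T+8c_1s|s| .\end{aligned}\tag{24}$$
For $j=1$, each area needs its own measurements and the wind measurements of the other areas delayed by $t_0$. These can be relayed over any connected communication graph. The gains are computed offline from the model.

**Proposition 3 (Optimal smoothing).** Let Assumptions 1–4 hold. In the smoothing regime, this controller is eventually an admissible policy of class $j$ with $\|\omega\|\le\delta$, and $\mathcal R/\ell^2\to3\Gamma_j/(4\alpha)$.

*Proof.* Lemma 3 applies once $T\ge1/\eta$. By construction, $u_w^0=q^0$ and $\dot x^0=g-q^0$. Note that $|L_w^+v|=|\Omega^{-2}M^{1/2}v|$ for every $v$. Hence (6) gives
$$\langle x^{0\top}Mx^0\rangle=\ell^2\Big(\frac{3\Gamma_j}{4\alpha}+o(1)\Big),\qquad\|L_w^+\dot q^0\|^2=\delta^2\big(\alpha^3\Gamma_j+o(1)\big).\tag{25}$$
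Since these processes are Gaussian, $x^0=O_*(\ell)$, $q^0=O_*(\ell/T)$ and $\dot q^0=O_*(\delta)$. Allowing for the jump of $\varrho_1'$ at zero, we also have $\ddot q^0=O_*(\varepsilon/T^2)=O_*(\delta/\sqrt T)$.

The error $\tilde x_i:=x_i-\operatorname{sat}(x_i^0)$ obeys
$$\dot{\tilde x}_i=-h_i(\tilde x_i)+(G_i-g_i)+\big(q_i^0-\operatorname{sat}(q_i^0)\big)+\big(1-\operatorname{sat}'(x_i^0)\big)(g_i-q_i^0).$$
By (7), $|G_i-g_i|\le2c_1x_i^2+C\tilde v_i^2\le4c_1\tilde x_i^2+O_*(\ell^2)$. The last two terms are also $O_*(\ell^2)$. The quadratic part of $h_i$ dominates $4c_1\tilde x_i^2$, so
$$\tfrac d{dt}|\tilde x_i|\le-|\tilde x_i|/T+O_*(\ell^2).$$
By (1), $\tilde x_i=O_*(\ell^2T)$. Since $\ell T\to0$, it follows that $h_i(\tilde x_i)$ and $\dot{\tilde x}_i$ are $O_*(\ell^2)$, and that $h_i'(\tilde x_i)=O_*(1/T)$. Therefore
$$u=O_*(\ell/T),\qquad\dot u-\dot u^0=O_*(\ell^2/T)=O_*(\ell T\delta).$$
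Now (22) and (25) give $\|\omega\|^2=\delta^2(\alpha^3\Gamma_j+o(1))$, which is eventually below $\delta^2$.

For the cost, $\|p\|^2=o(\ell^2)$ by (21). Also $x=O_*(\ell)$, $\|x-x^0\|=o(\ell)$ and
$$-\nu^\top(G-g)=x^\top Mx+O(|x|^3+|x||\tilde v|+|\tilde v|^2).$$
The claim follows from (15) and (25). ∎

### C. Decentralized Controller for the Reserve Regime

For each wind area, choose positive numbers $D_i$ and $X_{0i}$ with $D_i>a_iX_{0i}^2>D_{ij}$. Let $x_i^0$ be the stationary solution of $\dot x_i^0=-\ell\Lambda x_i^0+g_i$. Set $u_i=0$ on $\mathcal V_c$, and on $\mathcal V_w$ set
$$u_i=-\ell^2(D_i+\Delta_i),\qquad\Delta_i:=8c_1(X_i^2-X_{0i}^2)1_{\{X_i<-X_{0i}\}},\qquad X_i:=\frac{x_i-\operatorname{sat}(x_i^0)}\ell.\tag{26}$$
The turbine thus delivers constant power unless its rotor approaches stall. For $j=1$, the controller is (20), (26).

For $j=2$, each turbine first computes the signal $\Delta_i$ that (4), (26) would produce along its own wind path. It then applies
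$$u_i=-\ell^2(D_i+\bar\Delta_i),\qquad\bar\Delta_i(t):=\sup_{s\ge0}e^{-k|t-s|}\Delta_i(s),\qquad k:=\ell e^{-\Lambda}.\tag{27}$$
This spreads each intervention over a long time.

**Proposition 4 (Optimal reserve).** Let Assumptions 1–4 hold. In the reserve regime, this controller is eventually an admissible policy of class $j$, with $\|\omega\|=o(\delta)$ and $\mathcal R/\ell^2\to\sum_i\nu_iD_i$.

*Proof.* The law (26) has the form (23) with $u^0=\mathbf 0$, and meets the conditions of Lemma 3 for small $\ell$. That lemma also covers (27), since $\Delta_i\le\bar\Delta_i\le\sup\Delta_i$. In Steps 1 and 2 we analyze (4), (26) for one area and omit its index.

*Step 1: moments.* Put
$$\Theta:=\frac{|x^0|+\varepsilon|w|}{\ell},\qquad\mathfrak b:=\frac{G(x,\tilde v)-g-u}{\ell^2}.$$
By the bound stated after (6), $x^0$ has variance at most $C\ell^2/\Lambda^2$. Also $\varepsilon^2/\ell^2=\ell/\Lambda$. Hence $\Theta=O_*(1)$ and, for each fixed $\gamma>0$,
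$$\mathbb P(\Theta>\gamma)\le C\exp\big(-c\gamma^2\min\{\Lambda^2,\Lambda/\ell\}\big).\tag{28}$$
This probability decays faster than any exponential in $\Lambda$. By Assumption 1,
$$\mathfrak b=D+\Delta+\ell^{-2}G(\ell X,0)+O(|X|\Theta+\Theta^2).\tag{29}$$
Differentiating $X$ gives
$$\dot X/\ell=\mathfrak b+\ell^{-2}(1-\operatorname{sat}'(x^0))\,g+\operatorname{sat}'(x^0)\,\Lambda x^0/\ell=\mathfrak b+O_*(1).$$
By (7) and (29), $\operatorname{sign}(X)\,\mathfrak b\le C(1+\Theta^2)-c_0X^2/2$. Thus $\frac d{dt}|X|\le\ell\,(-|X|+O_*(1))$. By (1), $X=O_*(1)$, and hence $\mathfrak b$, $\Delta$ and $\dot\Delta/\ell$ are $O_*(1)$.

*Step 2: interventions are rare.* Let $Y:=\big(x+\varepsilon([b]\Pi\mu^{-1}w)_i\big)/\ell$. Then $|Y-X|\le C\Theta$, and (4), (5) give
$$dY=\ell\,\mathfrak b\,dt+\sqrt{\ell/\Lambda}\;dW_i .$$
Define
$$\mathfrak a(s):=a\max\{X_0^2-s^2,0\},\qquad\Psi(s):=\frac2{\Sigma_{ii}}\int_s^\infty\mathfrak a .$$
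Apply Itô's formula to a primitive of the bounded $C^1$ function $e^{\Lambda\Psi}$. Since $\mathbb E|Y(t)|$ is bounded in $t$,
$$\lim_{t\to\infty}\frac1t\int_0^t\mathbb E\Big[e^{\Lambda\Psi(Y)}\big(\mathfrak b-\mathfrak a(Y)\big)\Big]ds=0.\tag{30}$$

We claim that, for small fixed $\gamma$ and all sufficiently small $\ell$,
$$\mathfrak b-\mathfrak a(Y)\ge\tfrac12(D-aX_0^2)>0\qquad\text{on }\{Y\le X_0,\ \Theta\le\gamma\}.$$
If $X$ is below a large negative constant, this follows from (29), because $\Delta$ dominates $c_1X^2+C|X|$. Otherwise $X$ lies in a fixed bounded interval and $X\le X_0+C\gamma$. There $\mathfrak b=D+\Delta-aX^2+O(\gamma)+o(1)$. Since $8c_1\ge a$, we have $\Delta+a(X_0^2-X^2)\ge\mathfrak a(X)-C\gamma$. The claim follows because $\mathfrak a$ is Lipschitz.

On $\{Y>X_0\}$, the integrand of (30) equals $\mathfrak b$, whose contribution is $O(1)$. The set $\{\Theta>\gamma\}$ contributes $o(1)$, by (28) and the boundedness of $\Psi$. Consequently,
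$$\big\langle e^{\Lambda\Psi(Y)}1_{\{Y\le X_0,\ \Theta\le\gamma\}}\big\rangle\le C .$$
If $X\le-X_0$ and $\Theta\le\gamma$, then $Y\le-X_0+C\gamma$. Since $\Psi$ is nonincreasing,
$$\langle1_{\{X\le-X_0\}}\rangle\le Ce^{-\Lambda\Psi(-X_0+C\gamma)}+\mathbb P(\Theta>\gamma).$$
The condition $aX_0^2>D_{ij}$ says exactly that $\Psi(-X_0)=8aX_0^3/(3\Sigma_{ii})>2/j$. Choose $\gamma$ so small that $\Psi(-X_0+C\gamma)>2/j$. Both $\Delta$ and $\dot\Delta$ vanish when $X>-X_0$. Step 1 and Hölder's inequality therefore give some $\gamma'>0$ with
$$\|\Delta\|^2+\|\dot\Delta/\ell\|^2\le Ce^{-(2/j+2\gamma')\Lambda}.\tag{31}$$

*Step 3: frequency and cost.* For $j=1$, (31) gives $\|\dot u\|\le C\ell^3e^{-(1+\gamma')\Lambda}$.

For $j=2$, we bound a supremum by a total variation:
$$\bar\Delta(t)^2\le2\int_0^\infty e^{-2k|t-s|}\big(\Delta|\dot\Delta|+k\Delta^2\big)(s)\,ds .$$
For fixed $\varepsilon$ and $\delta$, the expectation of the bracket is bounded in $s$. Averaging over $t$ and using (31) thus gives
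$$\|\bar\Delta\|^2\le\frac2k\big\langle\Delta|\dot\Delta|+k\Delta^2\big\rangle\le Ce^{-2\gamma'\Lambda}.$$
By (27), $|\dot{\bar\Delta}|\le k\bar\Delta$ almost everywhere. So again $\|\dot u\|\le C\ell^3e^{-(1+\gamma')\Lambda}$.

In both cases, (12) and (21) give $\|\omega\|\le C\delta\Lambda e^{-\gamma'\Lambda}=o(\delta)$ and $\|p\|=O(\ell^2)$. Since $\|p_i+\ell^2D_i\|=o(\ell^2)$ on $\mathcal V_w$, the cost follows from (9). ∎

### D. The Optimal Trade-Off

We can now state the main result.

**Theorem 1 (Two-thirds law).** Let Assumptions 1–4 hold for system (2)–(5). Let $j=1$ for causal policies and $j=2$ for policies with a perfect forecast, and let $\Gamma_j$ and $D_{ij}$ be given by (13).

(i) Along every sequence (10) with $\delta/\varepsilon^2\to\infty$,
$$\mathcal R_j(\varepsilon,\delta)=(1+o(1))\,\frac34\,\Gamma_j^{4/3}\Big(\frac{\varepsilon^4}\delta\Big)^{2/3}.$$

(ii) Along every sequence (10) with $\delta/\varepsilon^2\to0$,
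$$\mathcal R_j(\varepsilon,\delta)=(1+o(1))\sum_{i\in\mathcal V_w}\nu_i\Big(\frac{3\sqrt{a_i}\,\Sigma_{ii}}{4j}\;\varepsilon^2\log\frac{\varepsilon^2}\delta\Big)^{2/3}.$$

(iii) There are $c,C,\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $e^{-\varepsilon_0/\varepsilon^2}\le\delta\le\varepsilon_0\varepsilon$,
$$c\le\frac{\mathcal R_j(\varepsilon,\delta)}{\big(\varepsilon^2\log(1+\varepsilon^2/\delta)\big)^{2/3}}\le C .$$

*Proof.* Part (i) follows from Propositions 1 and 3 by letting $\alpha\uparrow\Gamma_j^{-1/3}$. Part (ii) follows from Propositions 2 and 4 by letting $D_i\downarrow D_{ij}$.

If (iii) fails, there is a sequence (10) along which the ratio either has nonpositive upper limit or tends to infinity. By (i) and (ii), $\delta/\varepsilon^2$ stays in a compact subset of $(0,\infty)$, so the denominator is of order $\varepsilon^{4/3}$. Write $R:=\mathcal R_j(\varepsilon,\delta)/\varepsilon^{4/3}$, and note that $\mathcal R_j$ is nonincreasing in $\delta$.

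In the first case, let $N\to\infty$ so slowly that $N\varepsilon\to0$ and $N^{2/3}\max\{R,0\}\to0$. The tolerance $N\varepsilon^2$ then contradicts (i). In the second case, let $N\to\infty$ so slowly that $N\varepsilon\to0$ and $R/(\log N)^{2/3}\to\infty$. The tolerance $\varepsilon^2/N$ then contradicts (ii). ∎

**Remark 1 (What determines the cost).** Grid inertia, damping and governor parameters appear in neither constant. The wind spectrum enters only through its value at zero frequency. In (i), the lines and the correlations between wind areas enter through $\Gamma_j$. In (ii) both disappear, because nearly equal frequencies freeze the line flows and the areas can no longer share their reserves.

**Remark 2 (Forecasts and exact regulation).** The ratio $\mathcal R_1/\mathcal R_2$ tends to $2^{8/3}$ in (i) and to $2^{2/3}$ in (ii). Every imperfect forecast lies between the two classes, so none changes the order of the cost. Taking $\delta=e^{-\varepsilon_0/\varepsilon^2}$ in (iii) also shows that an admissible policy with $\omega(t)\to\mathbf 0$ almost surely costs at least a fixed positive amount, however small $\varepsilon>0$ is. Thus the exact objectives of [5] are incompatible in the present model.

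## V. EXAMPLE

We evaluate the constants in closed form for one conventional area and one wind area, so that $L_w=k_s(-1\ \ 1)$ for some $k_s>0$. By Theorem 1, the least causal cost in units of lost wind power is
$$\frac{\mathcal R_1}\nu\sim\frac{3a\,(\varepsilon^2\Sigma)^{4/3}}{4\,(2k_s^2\delta^2)^{1/3}}\quad\text{(smoothing)},\qquad\frac{\mathcal R_1}\nu\sim\Big(\frac34\sqrt a\,\varepsilon^2\Sigma\,\Lambda\Big)^{2/3}\quad\text{(reserve)}.$$

Suppose that a small relative error $s$ in tip-speed ratio reduces the power coefficient by the fraction $\kappa s^2$, and that the rotor stores the energy $\bar P_wt_r$ at its best speed. Then $a=\kappa/(4\bar P_wt_r^2)$. Let the wind be an Ornstein–Uhlenbeck process with correlation time $t_c$ and relative standard deviation $\varepsilon$. The cubic power law gives $\Sigma=18\bar P_w^2t_c$. The optimal reserve, as a fraction of the available power, is then asymptotic to
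$$\Big(\frac{27}4\sqrt\kappa\;\frac{t_c}{t_r}\;\varepsilon^2\log\frac{\varepsilon^2}{\delta}\Big)^{2/3}.$$
Doubling the rotor inertia divides the cost by $4$ in the smoothing regime, but only by $2^{2/3}$ in the reserve regime. Doubling $k_s$ divides it by $2^{2/3}$ in the first regime and has no leading-order effect in the second.

## VI. CONCLUSION

For a lossless nonlinear network with ideal converters, known load and weak saturated Gauss–Markov turbulence, we have found the least cost of keeping the area frequencies within a root mean square tolerance in the range (10). The cost follows a two-thirds law. Near $\delta=\varepsilon^2$, the optimal strategy changes from cooperative smoothing to local reserves. For $\delta$ comparable to $\varepsilon^2$ we determine the order of the cost but not its constant. Strong turbulence, unknown loads and wind areas with additional storage are not covered.
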